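# Gaussian Process-Based Online Learning in Constant Time with the Error Bounds of Exact Inference

Claude

*Autonomous unpublished manuscript*

Lederer et al. (2021) prove that their tree of local Gaussian processes (LoG-GP) needs $O_p(\log N)$ operations per update and $O_p(\log^2N)$ per prediction, and that it obeys a uniform error bound (their Theorems 3.1–3.3). This bound is assembled from models of bounded size, so it does not shrink as the number of samples $N$ grows.

We improve these guarantees together, for Matérn kernels of every smoothness $\nu>0$ and for the squared exponential (SE) kernel, in every fixed dimension. Our method is deterministic and has **$O(1)$ amortized update time and $O(1)$ worst-case prediction time on every input sequence**. For some $a>0$, its outputs are related to the exact posterior mean and standard deviation by
$$\tilde\sigma(x)=(1+O(N^{-a}))\,\sigma_N(x),\qquad |\tilde\mu(x)-\mu_N(x)|=O\big(N^{-a}\sqrt{\log(2N/\delta)}\big)\,\sigma_N(x)$$
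for all $N$ and $x$. The first relation always holds. The second holds with probability $1-\delta$ for any prescribed inputs, and for smooth kernels also under feedback. Uniform error bounds of the exact GP trained on all $N$ samples therefore carry over up to a factor $1+o(1)$.

## A. Related Work

Fast GP approximations can be grouped by whether they compress the model globally or divide the domain. We know of no earlier method in either group whose cost per operation stays bounded while its relative error vanishes on arbitrary inputs.

### A.1. Global Approximations

Kernel interpolation (Wilson & Nickisch, 2015) gives predictions (Pleiss et al., 2018) and updates (Stanton et al., 2021) whose cost is independent of $N$ for a fixed grid. The same holds for a fixed set of trigonometric features, for which Jagdt et al. (2026) prove uniform error bounds. To follow the exact posterior, however, the grid or feature set has to grow, and the cost grows with it. Calandriello et al. (2020) maintain variances up to a constant factor, at an amortized cost polynomial in the effective dimension. For Matérn kernels, this dimension can be a power of $N$.

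### A.2. Local and Hierarchical Approximations

Local experts (Nguyen-Tuong et al., 2009; Lederer et al., 2021) are fast because each prediction uses few samples, which also limits their accuracy. Hierarchical factorizations (Ambikasaran et al., 2016; Schäfer et al., 2021) and the precomputation scheme of Arora & Geoga (2026) are accurate but treat a fixed batch. The dynamic Gauss transform of Huang et al. (2022) maintains kernel sums rather than posteriors.

Our approach compresses the stream to polynomially fewer pseudo-samples and answers predictions from caches. The main difficulty is that one sample can affect a great many caches. We show that one number per tree node detects when a cache is outdated.

Several ingredients are borrowed. These are local kernel interpolation, the splitting of cubes by sample counts (Janz et al., 2020), Carathéodory compression (Maalouf et al., 2019), determinant-based lazy updates (Abbasi-Yadkori et al., 2011), expansions in Gaussians (Beylkin & Monzón, 2010), sparse multiscale elimination (Schäfer et al., 2021), and the conjugation argument of Combes & Thomas (1973).

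## B. Construction of the Model

### B.1. Setting

After an affine change of inputs, the domain lies in $\mathbb X=[0,1]^d$ and the kernel $k$ is isotropic with $k(x,x)=s_f^2$. We scale the targets so that the noise variance is one. Distances $\operatorname{dist}$ are taken in the maximum norm.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$, with norm $\|\cdot\|$. Set $\phi(x)=k(\cdot,x)$, $\Phi g=(g(x_i))_{i\le N}$ and $K=\Phi\Phi^*$. Under the GP model, the linear predictor $\alpha^Ty$ of $f(x)$ has mean squared error $e(\alpha)^2=\|\phi(x)-\Phi^*\alpha\|^2+|\alpha|^2$. Its minimizer $\alpha_*$ gives $\mu_N(x)=\alpha_*^Ty$, and
$$e(\alpha)^2=\sigma_N^2(x)+(\alpha-\alpha_*)^T(K+I)(\alpha-\alpha_*),\tag{1}$$
$$\sigma_N^2(x)=\sup_{g\in\mathcal H\setminus\{0\}}\frac{g(x)^2}{\|g\|^2+|\Phi g|^2}\ \ge\ \frac{s_f^2}{1+Ns_f^2}.\tag{2}$$
The inequality follows by taking $g=\phi(x)$.

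For a Matérn kernel, $\mathcal H$ is the Sobolev space $H^{\nu+d/2}$ with an equivalent norm (Wendland, 2004, Chapter 10), and we put $\theta=d/(2\nu+d)$. For the SE kernel, $\mathcal H$ embeds into all these spaces. We then choose any $\nu\ge d$ and put $\theta=d/(2\nu)$.

We count real arithmetic, comparisons, elementary functions and array accesses at unit cost. Rounding is used only to obtain integers with logarithmically many bits.

We first assume a known horizon $T\ge N$ that exceeds a suitable constant, since bounded horizons can be handled exactly. Fix $0<\kappa\le3/(4\nu)$ and define
$$b=\lceil T^\kappa\rceil,\quad h_j=b^{-j},\quad\varepsilon=b^{-\nu},\quad L=\log T,\quad J=\min\{j\ge1:h_{j-1}^{2\nu}\le T^{-3}\}.$$
Then $J=O(1)$ and $\varepsilon\ge cT^{-3/4}$. Constants may depend on $d$, $k$, $\nu$ and $\kappa$, except that the implied constant in an exponent $b^{O(d)}$ is absolute. A quantity is *negligible* if it is $O(T^{-p})$ for every $p$, uniformly over all inputs. Negligibility survives multiplication by any fixed power of $T$.

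### B.2. Tree and Data Compression

On a cube $Q$, let $\Pi_Qg=w_Q(\cdot)^Tg_Q$ be the tensor Lagrange interpolant of coordinate degree $\lceil\nu+d/2\rceil$. Here $g_Q\in\mathbb R^q$ lists the values of $g$ at $q=O(1)$ equispaced nodes. The entries of $w_Q$ are bounded on $Q$ and sum to one.

**Lemma 1.** *For a grid of cubes of side $h\le1$, we have $\sum_Q\sup_Q|g-\Pi_Qg|^2\le Ch^{2\nu}\|g\|^2$.*

*Proof.* Let $s=\nu+d/2$. On the unit cube, the $H^s$ distance from $g$ to the polynomials of degree below $s$ is at most a constant times the Sobolev–Slobodeckij seminorm $|g|_{H^s}$ (Dupont & Scott, 1980). The interpolant reproduces these polynomials. Sobolev embedding and scaling thus give $\sup_Q|g-\Pi_Qg|\le Ch^\nu|g|_{H^s(Q)}$. Squared seminorms on disjoint cubes sum to at most $|g|^2_{H^s(\mathbb R^d)}$. ∎

The *cells* of level $j\le J$ are the grid cubes of side $h_j$ that partition $\mathbb X$. They form a tree with $b^d$ children per node. The *neighbors* of a cell are the cells of its level that touch it, including itself.

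Each input increments a counter in the coarsest cell that contains it and is not yet full. A level-$j$ cell becomes *full* when its counter reaches $\lceil h_j^{-2\nu}\rceil$. For the SE kernel, all cells with $h_j^{-2\nu}\le T$ are declared full from the start. No cell of level $J-1$ can fill up.

We store only the *active* cells. These are the root, its children, and all children and grandchildren of neighbors of full cells. They form a subtree, because the parent of a full cell is full.

Let $j(x)$ be the first level at which the cell of $x$ has no full neighbor. Let $Q(x)$ be the cell of $x$ at level $j(x)+1$, which is active. A new sample is routed to $Q(x)$ before the counters are changed.

**Lemma 2.**

1. *There are $M=O(T^\theta b^{2d})$ active cells.*
2. *At most $Ch_{j-1}^{-2\nu}$ samples are ever routed to a given cell of level $j$.*
3. *At all times, $\sigma_N(x)\ge c\,h_{j(x)}^\nu$.*

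*Proof.* For the SE kernel, there are $O(T^\theta)$ full cells and $h_{j(x)}^{-2\nu}>T$. Together with (2), this gives all claims.

For Matérn kernels, level $j$ has at most $\min\{h_j^{-d},Th_j^{2\nu}\}\le T^\theta$ full cells, which proves the first claim. Every input in a non-full cell of level $j$ was counted in that cell or in an ancestor. Such a cell therefore contains $O(h_j^{-2\nu})$ inputs. This proves the second claim, since the parent of $Q(x)$ is not full.

For the third claim, take a smooth $\chi$ supported in $(-1,1)^d$ with $\chi(0)=1$. Let $h=h_{j(x)}$ and $g=\chi((\cdot-x)/h)$. Then $\|g\|^2\le Ch^{-2\nu}$. The support of $g$ meets at most $3^d$ cells of level $j(x)$, none of them full, so $|\Phi g|^2\le Ch^{-2\nu}$. Now apply (2). ∎

Samples wait in a buffer of their cell until they are *released*. Writing $w=w_Q$, the cell $Q$ stores:

- the matrices $G_Q$ and $B_Q$, which sum $w(x_i)w(x_i)^T$ over its released and its waiting samples, respectively;
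- the vector $t_Q=\sum y_iw(x_i)$, summed over its waiting samples;
- at most $q^2$ points $z_m\in Q$ with weights $\omega_m>0$ such that $\sum_m\omega_mw(z_m)w(z_m)^T=B_Q$.

A new input joins this list with weight one. If the list becomes too long, the matrices $w(z_m)w(z_m)^T$ are linearly dependent, and we shift the weights along a dependence until one vanishes. This takes $O(1)$ operations. Since the entries of $w$ sum to one, $\sum_m\omega_m$ equals the number of waiting samples.

The buffer is released as soon as
$$\operatorname{tr}\big((G_Q+I/T)^{-1}B_Q\big)>\varepsilon.\tag{3}$$
Let $\tilde V$ have the rows $\sqrt{\omega_m}\,w(z_m)^T$, and let $\tilde y=\tilde VB_Q^+t_Q$, where $B_Q^+$ is the pseudoinverse. We emit the *pseudo-samples* $(z_m,\omega_m,\tilde y_m)$, add $B_Q$ to $G_Q$, and empty the buffer. A pseudo-sample is treated as an observation of $\sqrt{\omega_m}f(z_m)$ with unit noise.

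From now on, $\tilde y$ and $\tilde\Phi g=(\sqrt{\omega_m}\,g(z_m))_m$ range over all pseudo-samples emitted so far. Their number and their total weight are at most $T$.

**Lemma 3.** *There is a matrix $U$, determined by the inputs, with $\tilde y=Uy$, $\|U\|\le1$ and $\|\tilde\Phi-U\Phi\|\le C\varepsilon$. Moreover,*
$$\|g\|^2+|\Phi g|^2\le(1+C\varepsilon)\big(\|g\|^2+|\tilde\Phi g|^2\big).\tag{4}$$

*Proof.* For one release, let $V$ have the rows $w(x_i)^T$, so that $V^TV=\tilde V^T\tilde V=B_Q$. The matrix $U_0=\tilde VB_Q^+V^T$ is a partial isometry with
$$U_0V=\tilde V,\qquad U_0^T\tilde V=V.\tag{5}$$
Assemble $U$ from these blocks, with zero columns for waiting samples.

Define $\Phi'$ and $\tilde\Phi'$ by replacing $g$ in each row with its interpolant on the cell to which that row belongs. Lemmas 1 and 2 give
$$\|\Phi-\Phi'\|^2+\|\tilde\Phi-\tilde\Phi'\|^2\le C\sum_{j=1}^Jh_{j-1}^{-2\nu}h_j^{2\nu}\le C\varepsilon^2.\tag{6}$$
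By (5), $\tilde\Phi'=U\Phi'$, which proves the first statement.

After each update, $B_Q\preceq\varepsilon(G_Q+I/T)$ holds in every cell. At most $T$ buffers are nonempty, and $|g_Q|\le C\|g\|$. Hence
$$|\Phi'g|^2=\sum_Qg_Q^T(G_Q+B_Q)g_Q\le(1+\varepsilon)|\tilde\Phi'g|^2+C\varepsilon\|g\|^2.$$
Combining this with (6) yields (4). ∎

### B.3. Inference on the Pseudo-Samples

Pseudo-samples will turn out to be rare, so we can afford $b^{O(d)}$ operations for each. To meet this budget, we expand the kernel in localized features.

**Lemma 4.** *There are explicit features $\psi=(\psi_a)$, polynomially many in $T$, with levels $j_a\in\{0,\dots,J-1\}$ and anchors $p_a\in\mathbb X$, such that the following holds on $\mathbb X$.*

1. *$\psi_a(x)=0$ unless $\operatorname{dist}(x,p_a)\le Lh_{j_a}$.*
2. *For each constant $C$ and each $x$, only $O(b^{3d})$ indices satisfy $\operatorname{dist}(x,p_a)\le Cbh_{j_a}$.*
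3. *$|\psi(x)^T\psi(x')-k(x,x')|=O(T^{-3})$.*
4. *For $j\ge1$, the kernel of the features of level at least $j$ differs negligibly from a mixture $\sum_n\pi_ne^{-|x-x'|^2/(2\ell_n^2)}$ with $\pi_n\ge0$, $\sum_n\pi_n=O(1)$ and $\ell_n\le h_j$.*

*Proof.* For a constant $l>0$, the Matérn kernel equals
$$\frac{s_f^2}{\Gamma(\nu)}\int_{\mathbb R}e^{\nu t-e^t}\exp\Big(-\frac{|x-x'|^2}{2l^2e^t}\Big)\,dt.$$
The integrand is analytic in $|\operatorname{Im}t|<1$ and bounded there by $\exp(\nu\operatorname{Re}t-e^{\operatorname{Re}t}/2)$. For such integrands, the trapezoidal rule with step $L^{-2}$ has error $O(e^{-2\pi L^2})$ (Trefethen & Weideman, 2014, Theorem 5.1).

Keep the $O(L^3)$ nodes with $t_n\le L$ and $\ell_n=le^{t_n/2}>h_J$. The discarded weight is $O(T^{-3})$. This gives a finite mixture of Gaussians, and the SE kernel is such a mixture already. Give $\ell_n$ the level $j$ with $h_{j+1}<\ell_n\le h_j$, or level $0$ if $\ell_n>1$.

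For each $n$ and each $p\in(\ell_n/L)\mathbb Z^d$, define the feature
$$\sqrt{\pi_n}\,\Big(\frac2{\pi L^2}\Big)^{d/4}e^{-|x-p|^2/\ell_n^2}\,\mathbf 1\{\operatorname{dist}(x,p)\le L\ell_n\}.$$
Discard features that vanish on $\mathbb X$, and anchor the others at the projection of $p$ onto $\mathbb X$. We have
$$|x-p|^2+|x'-p|^2=\tfrac12|x-x'|^2+2\big|p-\tfrac{x+x'}2\big|^2.$$
By Poisson summation, the untruncated features therefore reproduce the $n$-th Gaussian with relative error $O(e^{-\pi^2L^2/2})$. The truncation error is $L^{O(d)}e^{-L^2}$. This proves claims 1, 3 and 4. For claim 2, each scale contributes $O((b^2L)^d)$ lattice points. ∎

Let $\Psi$ have the rows $\sqrt{\omega_m}\,\psi(z_m)^T$. Given the pseudo-samples, the feature coefficients have posterior covariance $A^{-1}$ and mean $A^{-1}r$, where
$$A=I+\Psi^T\Psi,\qquad r=\Psi^T\tilde y,\qquad I\preceq A\preceq CT\,I.$$
Let $A_{\ge j}$ be the principal submatrix on the levels at least $j$. Although it may be ill-conditioned, its inverse is localized for every data set.

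**Lemma 5.** *The entry $(A_{\ge j}^{-1})_{aa'}$ is negligible if $\operatorname{dist}(p_a,p_{a'})\ge bh_j/2$.*

*Proof.* The claim is vacuous for $j=0$. For $j\ge1$, let $\bar k$ be the mixture in Lemma 4(4), and set $\bar K_{mm'}=\sqrt{\omega_m\omega_{m'}}\,\bar k(z_m,z_{m'})$.

Let $u$ be a signed coordinate vector of length $1/(Lh_j)$, and let $D=\operatorname{diag}(e^{u\cdot z_m})$. The symmetric part of $D\bar KD^{-1}$ has the entries $\cosh(u\cdot(z_m-z_{m'}))\bar K_{mm'}$. For a standard normal vector $\zeta$,
$$\cosh(u\cdot z)\,e^{-|z|^2/(2\ell^2)}=e^{\ell^2|u|^2/2}\,\mathbb E\big[\cos(\ell u\cdot\zeta)\cos(\zeta\cdot z/\ell)\big].$$
For fixed $\zeta$, the matrix with entries $\sqrt{\omega_m\omega_{m'}}\cos(\zeta\cdot(z_m-z_{m'})/\ell)$ is positive semidefinite with trace at most $T$. For $\ell\le h_j$, the factor $\cos(\ell u\cdot\zeta)$ is negative with probability at most $2e^{-L^2/2}$. The symmetric part is therefore bounded below by $-CTe^{-L^2/2}I\succeq-I/2$.

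It follows that $\|D(I+\bar K)^{-1}D^{-1}\|\le2$. Choosing the direction of $u$ for each entry gives
$$|((I+\bar K)^{-1})_{mm'}|\le2\exp\big(-\operatorname{dist}(z_m,z_{m'})/(Lh_j)\big).$$

Let $\Psi_1$ consist of the columns of $\Psi$ of level at least $j$. Then $A_{\ge j}^{-1}=I-\Psi_1^T(I+\Psi_1\Psi_1^T)^{-1}\Psi_1$. Replacing $\Psi_1\Psi_1^T$ by $\bar K$ causes a negligible error. The entry $(a,a')$ then involves only pairs $z_m,z_{m'}$ at distance at least $(b/2-2L)h_j$, so it is negligible. ∎

Call an index $a$ *near* $x$ if $\operatorname{dist}(x,p_a)\le Cbh_{j_a}$. The constant may be enlarged a bounded number of times.

**Lemma 6.** *With $b^{O(d)}$ operations per pseudo-sample, one can maintain an implicit matrix $Z$ with the following properties. It depends only on the points and weights, and $\|Z-A^{-1}\|$ is negligible. For $v,v'$ supported on indices near a common point, $v^TZv'$ and $v^TZr$ can be evaluated with $b^{O(d)}$ operations.*

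*Proof.* We eliminate the levels from fine to coarse. Start with $A^{(J-1)}=A$ and $v^{(J-1)}=v$. At stage $j$, let subscript $1$ denote level $j$ and subscript $0$ the coarser levels. With $X_j=A^{(j)}_{11}$, set
$$A^{(j-1)}=A^{(j)}_{00}-A^{(j)}_{01}X_j^{-1}A^{(j)}_{10},\qquad v^{(j-1)}=v^{(j)}_0-A^{(j)}_{01}X_j^{-1}v^{(j)}_1.\tag{7}$$
Block elimination gives
$$v^TA^{-1}v'=\sum_j(v^{(j)}_1)^TX_j^{-1}v'^{(j)}_1.\tag{8}$$

The algorithm uses (7) and (8) with $X_j^{-1}$ replaced by a sparse matrix $Y_j$, and this defines $Z$. Column $a$ of $Y_j$ is column $a$ of the inverse of a principal submatrix of the computed $X_j$, padded with zeros. The submatrix is taken on the anchors within distance $bh_j$ of $p_a$.

*Accuracy.* The exact $X_j^{-1}$ is the level-$j$ block of $A_{\ge j}^{-1}$. Let $c$ be its column $a$, and let $P$ project onto the window of $a$. By Lemma 5, $(I-P)c$ is negligible. Thus $PX_jPc$ differs negligibly from the $a$-th unit vector. Since $X_j\succeq I$, the window solution differs negligibly from $c$. This remains true after a negligible perturbation of $X_j$. All norms and dimensions are polynomial in $T$ and there are $O(1)$ stages, so induction shows that $\|Z-A^{-1}\|$ is negligible.

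*Cost.* By induction, a nonzero entry $(a,a')$ of a computed $A^{(j)}$ satisfies $\operatorname{dist}(p_a,p_{a'})\le Cb\max\{h_{j_a},h_{j_{a'}}\}$. Consequently, (7) maps vectors supported near $x$ to vectors supported near $x$.

A pseudo-sample at $z$ changes only entries of $A$ and $r$ whose indices are all near $z$. Suppose the same holds for $A^{(j)}$ and $r^{(j)}$. Then only columns of $Y_j$ near $z$ change, and we recompute them. If a scalar term in the products (7) changes, one of its level-$j$ indices is near $z$. By sparsity, all its indices are then near $z$. There are $O(b^{12d})$ such terms, and we replace their old values by the new ones. This reproduces the from-scratch result exactly, so errors do not accumulate over time.

We store the vectors $r^{(j)}$ and the deviations of all matrices from the identity in balanced search trees, which costs a factor $O(L)$. A query evaluates (8) on $O(b^{3d})$ indices. ∎

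### B.4. Cached Predictions

Each active cell $Q$ caches the means $\psi(z)^TZr$ and covariances $\psi(z)^TZ\psi(z')$ at its interpolation nodes, as $m_Q\in\mathbb R^q$ and $P_Q\in\mathbb R^{q\times q}$. To *refresh* a cell is to recompute these values. With $Q=Q(x)$, the prediction is
$$\tilde\mu(x)=w_Q(x)^Tm_Q,\qquad\tilde\sigma^2(x)=w_Q(x)^TP_Qw_Q(x).\tag{9}$$

It remains to decide when to refresh. A level-$j$ cell $R$ is *close* to $z$ if $\operatorname{dist}(z,R)\le bh_j$. Let $\Sigma_R$ be the principal submatrix of $A^{-1}$ on the $O(b^{3d})$ indices
$$\mathcal I(R)=\{a:\ j_a<j,\ \operatorname{dist}(p_a,R)\le bh_{j_a}\}.$$
A pseudo-sample $(z,\omega,\cdot)$ decreases $A^{-1}$ by $\gamma\gamma^T$, where
$$\gamma=\frac{\sqrt\omega\,A^{-1}\psi(z)}{\sqrt{1+\omega\psi(z)^TA^{-1}\psi(z)}}.$$
We measure its effect on $R$ by
$$\rho_R=\gamma_{\mathcal I(R)}^T\Sigma_R^{-1}\gamma_{\mathcal I(R)}=1-\frac{\det\Sigma_R^{\rm new}}{\det\Sigma_R}.\tag{10}$$
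This also equals $\operatorname{tr}(I-\Sigma_R^{-1}\Sigma_R^{\rm new})$. Since $\Sigma_R\succeq(c/T)I$, Lemma 6 computes it with negligible error in $b^{O(d)}$ operations.

Every active cell keeps a *drift*, which starts at zero. The initially active cells are refreshed at the start. An update with $(x,y)$ proceeds as follows.

1. Add the sample to the buffer of $Q(x)$. Update the counters and mark newly active cells.
2. If (3) holds, release the buffer. For each resulting pseudo-sample, located at $z$:
   - Insert it using Lemma 6, and mark the active cells close to $z$.
   - Add $\rho_R$ to the drift of every active $R$ whose parent is close to $z$.
   - Whenever the drift of a cell $R$ exceeds $\varepsilon$, reset it and mark all active cells contained in $R$.
3. Refresh and unmark all marked cells.

**Lemma 7.** *Let $Q$ be active, and let $v$ be a linear combination, with bounded coefficients, of the feature vectors at its nodes. If $A_{\rm old}$ is the matrix at the last refresh of $Q$, then*
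$$v^TA_{\rm old}^{-1}v\le(1+C\varepsilon)\,v^TA^{-1}v+\text{negligible}.$$

*Proof.* Consider a pseudo-sample at $z$ inserted since that refresh, and let $A$ temporarily denote the matrix just before its insertion. The cell $Q$ is not close to $z$, whereas the root is. Let $R\supseteq Q$ be the coarsest cell not close to $z$, and let $j$ be its level. Then $\rho_R$ was added to the drift of $R$.

Let subscript $1$ denote the levels at least $j$ and subscript $0$ the others. Put $\bar v=(v_0-A_{01}A_{11}^{-1}v_1,\,0)$. Block inversion gives
$$v^TA^{-1}\psi(z)=v_1^TA_{11}^{-1}\psi(z)_1+\bar v^TA^{-1}\psi(z),\qquad\bar v^TA^{-1}\bar v\le v^TA^{-1}v.$$

The anchors in the supports of $v_1$ and $\psi(z)_1$ are at least $(b-2L)h_j$ apart. By Lemma 5, the first summand is negligible.

The same lemma shows that $A_{11}^{-1}v_1$ is negligible at anchors farther than $(b/2+L)h_j$ from $R$. Moreover, $(A_{01})_{aa'}\ne0$ requires $\operatorname{dist}(p_a,p_{a'})\le2Lh_{j_a}$. Hence $\bar v$ is negligible outside $\mathcal I(R)$. The Cauchy–Schwarz inequality and (10) now yield
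$$(v^T\gamma)^2\le\rho_R\,v^TA^{-1}v+\text{negligible}\le\rho_R\,v^TA_{\rm old}^{-1}v+\text{negligible}.$$

The left side is the decrease of $v^TA^{-1}v$ caused by this pseudo-sample. At most $J$ cells can play the role of $R$, and none has been reset since the refresh. The values $\rho_R$ therefore sum to at most $J\varepsilon$ plus a negligible term. Summing the decreases proves the claim. ∎

## C. Theoretical Guarantees

### C.1. Computational Complexity

The expensive steps are releases and refreshes. Both can be counted through determinants, without any assumption on the inputs.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $S=T^{\theta+\kappa(\nu+c_0d)}$, and choose $\kappa$ so small that this exponent is below one. On every data stream, each prediction takes $O(1)$ operations, and updates have the following cost.*

1. *With a known horizon, the first $N\le T$ updates take $O(N+S)$ operations in total, and the memory is $O(S)$.*
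2. *Without a known horizon, the first $N$ updates take $O(N)$ operations in total, for every $N$.*
3. *Alternatively, every single update takes $O(1)$ operations, and predictions omit at most the latest $O(S)$ samples.*

*In cases 2 and 3, predictions use a model with $N<T\le2N$, and the memory is $O(N)$.*

*Proof.* The tree has bounded depth and stores children in arrays. Finding $Q(x)$, evaluating (9), and updating a counter and a buffer therefore take $O(1)$ operations. We bound the total of all other work.

By (3), each release multiplies $\det(G_Q+I/T)$ by more than $1+\varepsilon$. This determinant stays between $T^{-q}$ and $(CT)^q$. There are thus $O(ML/\varepsilon)$ pseudo-samples. Each costs $b^{O(d)}$, including the drift updates and the refreshes of close cells.

By (10), the values $\rho_R$ of a fixed cell sum to at most $|\mathcal I(R)|\log(CT)$. Its drift is therefore reset $O(b^{3d}L/\varepsilon)$ times. Each active cell lies in at most $J+1$ cells, so resets cause $O(Mb^{3d}L/\varepsilon)$ refreshes. Activation causes $M$ more.

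The total is $O(Mb^{O(d)}/\varepsilon)$, which is $O(S)$ by Lemma 2. It also bounds the memory, which proves case 1.

For case 2, store the samples and rebuild with $T=2N$ whenever $N$ is a power of two. The costs form a geometric series.

For case 3, choose $c$ such that any $n$ consecutive updates cost at most $cn+O(S)$. For each power of two $T$, start its model at $N=T/4$. Let it read the stored samples in order, with $8c$ operations per arrival. It catches up before $N=T/2$ and afterwards trails by $O(S)$ samples. At most two models run at once. Each memory word keeps its value from before the update in progress, with a time stamp, so predictions can read the last completed state. ∎

### C.2. Distance to the Exact Posterior

The next result is deterministic. It concerns cases 1 and 2, and applies in case 3 to the samples already processed.

**Theorem 2.** *For every input sequence, every $N\le T$ and every $x\in\mathbb X$,*
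$$|\tilde\sigma(x)-\sigma_N(x)|\le C\varepsilon\,\sigma_N(x).$$
*Moreover, $\tilde\mu(x)-\mu_N(x)=\Delta^Ty$, where $\Delta$ depends only on $x$ and the inputs, and*
$$\Delta^T(K+I)\Delta\le C\varepsilon\,\sigma_N^2(x).\tag{11}$$

*Proof.* Write $\sigma=\sigma_N(x)$. Let $F\in\mathcal H$ and $v$ be the interpolants of $\phi$ and $\psi$ on $Q(x)$, evaluated at $x$. Lemmas 1 and 2 give
$$\|F-\phi(x)\|\le Ch_{j(x)+1}^\nu\le C\varepsilon\sigma.$$

For weights $\lambda$ on the current pseudo-samples, define
$$E(\lambda)=\|F-\tilde\Phi^*\lambda\|^2+|\lambda|^2,\qquad\hat E(\lambda)=|v-\Psi^T\lambda|^2+|\lambda|^2.$$
The first terms are the quadratic forms of the two kernels in one signed measure, whose total variation is at most $C+\sqrt T|\lambda|$. Lemma 4(3) and (2) therefore give
$$|E(\lambda)-\hat E(\lambda)|\le CT^{-2}(\sigma^2+|\lambda|^2).\tag{12}$$

By the duality in (2) and by (4),
$$\min E=\sup_g\frac{\langle F,g\rangle^2}{\|g\|^2+|\tilde\Phi g|^2}\le(1+C\varepsilon)\sigma^2.$$
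Hence $v^TA^{-1}v=\min\hat E\le(1+C\varepsilon)\sigma^2$. Lemma 7 then gives $\tilde\sigma^2(x)\le(1+C\varepsilon)\sigma^2$.

The cached mean is $\lambda^T\tilde y$, where $\lambda$ is supported on the pseudo-samples present at the last refresh. By Lemma 6, $\lambda$ differs negligibly from the minimizer of $\hat E$ with this support, and $\hat E(\lambda)$ differs negligibly from $\tilde\sigma^2(x)$. Thus $|\lambda|\le C\sigma$ and $E(\lambda)=\tilde\sigma^2(x)+O(T^{-2}\sigma^2)$.

Now $\tilde\mu(x)=\alpha^Ty$ with $\alpha=U^T\lambda$. By (1), Lemma 3 and the triangle inequality,
$$\sigma\le e(\alpha)\le\sqrt{E(\lambda)}+\|F-\phi(x)\|+C\varepsilon|\lambda|\le\sqrt{E(\lambda)}+C\varepsilon\sigma.$$
This gives both $\tilde\sigma^2(x)\ge(1-C\varepsilon)\sigma^2$ and $e(\alpha)^2\le(1+C\varepsilon)\sigma^2$. Identity (1) yields (11) for $\Delta=\alpha-\alpha_*$. ∎

For well-spread random inputs, the delay in case 3 is harmless, so this accuracy is also achieved in worst-case constant time.

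**Corollary 1.** *Let the inputs be i.i.d. with a density bounded above and away from zero. Except with negligible probability, the predictions in case 3 satisfy Theorem 2 relative to all $N$ samples, with $\varepsilon$ replaced by $T^{-a}$ for some $a>0$.*

*Proof.* Use a grid of side $h=1/\lceil T^{1/(2\nu+d)}\rceil$, and let $n=Th^d\asymp h^{-2\nu}$. By Bernstein's inequality, the following holds in every cube except with negligible probability. The first $T/4$ inputs contribute at most $Cn$ points, with $\sum w_Qw_Q^T\succeq cnI$. Any $O(S)$ consecutive inputs contribute at most $C(Sh^d+L^2)$ points.

The first property and Lemma 1 imply
$$\sum_Q\sup_Qg^2\le\frac Cn\Big(\|g\|^2+\sum_{i\le T/4}g(x_i)^2\Big).$$
At least $T/4$ samples have been processed. The omitted samples therefore increase the denominator in (2) by a factor of at most $1+C(S/T+L^2/n)$. The delayed and current exact variances agree up to this factor. Padding $\alpha$ with zeros leaves $e(\alpha)$ unchanged, so (1) again gives (11). ∎

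### C.3. Uniform Error Bound for Prescribed Inputs

We consider both function models of Lederer et al. (2021).

**Assumption 1.** *The targets are $y_i=f(x_i)+\xi_i$, and one of the following holds.*

*(a) The function $f$ is a continuous sample of the GP prior, and the $\xi_i$ are i.i.d. standard normal and independent of $f$.*

*(b) The norm $\|f\|$ is bounded by a constant, and the $\xi_i$ are conditionally sub-Gaussian with a constant parameter.*

For $\delta\in(0,1)$, write $\Lambda=\sqrt{\log(T/\delta)}$.

**Theorem 3.** *Let Assumption 1 hold, and let the inputs be any fixed sequence. With probability at least $1-\delta$, for all $N\le T$ and $x\in\mathbb X$,*
$$|\tilde\mu(x)-\mu_N(x)|\le C\sqrt\varepsilon\,\Lambda\,\sigma_N(x).\tag{13}$$
*On this event, every bound $|f(x)-\mu_N(x)|\le\sqrt\beta\,\sigma_N(x)+\gamma_0$ for exact inference implies*
$$|f(x)-\tilde\mu(x)|\le\Big((1+C\varepsilon)\sqrt\beta+C\sqrt\varepsilon\,\Lambda\Big)\tilde\sigma(x)+\gamma_0.\tag{14}$$
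*In case (a), the event can be chosen such that also $|f(x)-\tilde\mu(x)|\le C\Lambda\tilde\sigma(x)$ for all $N\le T$ and $x$.*

*Proof.* Fix $N$ and $x$. In case (a), $\Delta^Ty$ is centered normal with variance $\Delta^T(K+I)\Delta$. In case (b), $|\Delta^T\Phi f|\le\|\Phi^*\Delta\|\|f\|$, and $\Delta^T\xi$ is sub-Gaussian with parameter $C|\Delta|$. By (11) and a union bound, (13) holds for all $N$ on any fixed set of polynomially many points. We may also assume $|y|\le C\sqrt T\Lambda$.

For fixed $N$, the cell $Q(x)$ is constant on each level-$J$ cell. There, $\tilde\mu$ has Lipschitz constant at most $C|y|/h_J$. Sobolev embedding gives $\|\phi(x)-\phi(x')\|\le C|x-x'|^{\min\{\nu,1/2\}}$. This quantity bounds $|\sigma_N(x)-\sigma_N(x')|$ and, after multiplication by $|y|$, also $|\mu_N(x)-\mu_N(x')|$.

Choose a $T^{-p}$-net inside each level-$J$ cell, with $p$ a large constant. The increments of both means are then at most $T^{-2}\Lambda$, and those of $\sigma_N$ are at most $T^{-2}$. Since $\sigma_N\ge cT^{-1/2}$, (13) extends to all $x$. The triangle inequality and Theorem 2 give (14).

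In case (a), $f(x)-\mu_N(x)$ is centered normal with variance $\sigma_N^2(x)$. By the theorems of Kolmogorov and Fernique, $f$ is Hölder continuous and its Hölder constant has Gaussian tails. The same net argument gives $|f-\mu_N|\le C\Lambda\sigma_N$ for all $N\le T$, which proves the last statement. ∎

Without a known horizon, apply the theorem with $\delta/T$ in place of $\delta$ for each power of two $T$. The bounds then hold for all $N$ simultaneously. This gives the relations stated at the outset, with $a=\kappa\nu/2$.

### C.4. Uniform Error Bound under Feedback

In a control loop, the inputs depend on $f$ and on past noise, so $\Delta$ is correlated with $y$. For smooth kernels, $\Delta$ lies close to a space of small dimension, which makes this dependence harmless.

**Theorem 4.** *There is an absolute constant $c_1$ such that Theorem 1 applies with $\kappa=3/(4\nu)$ whenever $\nu\ge c_1d$. This includes the SE kernel. With these parameters, let $f$ be as in Assumption 1. Suppose the inputs are predictable for a filtration to which the noise is adapted and conditionally sub-Gaussian. Then (13) and (14) hold with probability at least $1-\delta$, with $T^{-1/4}$ in place of $\sqrt\varepsilon$.*

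*Proof.* Here $\varepsilon\asymp T^{-3/4}$. For large $c_1$, the exponent of $S$ is below one, $M=O(T^{1/4})$ and $d/\nu\le1/4$. We use the notation from the proof of Theorem 2.

*Signal.* In case (b), (11) gives $|\Delta^T\Phi f|\le C\sqrt\varepsilon\sigma$.

In case (a), let $g$ be the conditional mean of $f$ given its exact values at the $O(T^{d/\nu})$ nodes of a grid of side $1/\lceil T^{1/\nu}\rceil$. Then $\|g\|^2$ is chi-squared with $O(T^{1/4})$ degrees of freedom. By Lemma 1, $f-g$ has pointwise variance $O(T^{-2})$. The net argument above shows that $\|g\|\le CT^{1/8}\Lambda$ and $\sup|f-g|\le C\Lambda/T$ with probability at least $1-\delta/2$. On this event, for every input sequence,
$$\Big|\sum_i\Delta_if(x_i)\Big|\le\|\Phi^*\Delta\|\|g\|+|\Delta|\sqrt T\sup|f-g|\le CT^{-1/4}\Lambda\sigma.$$

*Structure of $\Delta$.* The optimality condition for $\alpha_*$ gives $\alpha_*=\Phi g_*$, where $g_*=\phi(x)-\Phi^*\alpha_*$ has norm at most $\sigma$.

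Let $\lambda_0$ minimize $E$ among the vectors supported on the pseudo-samples present at the last refresh. On this support, $\lambda_0=\tilde\Phi g_0$, where $g_0=F-\tilde\Phi^*\lambda_0$ has norm at most $C\sigma$. By strong convexity and (12),
$$|\lambda-\lambda_0|^2\le E(\lambda)-E(\lambda_0)\le CT^{-2}\sigma^2.$$
Let $P$ project onto the samples released before that refresh. From (5) and (6) we obtain
$$|\Delta-\Delta'|\le C\varepsilon\sigma,\qquad\Delta'=P\Phi'g_0-\Phi'g_*.$$
The samples routed to any cell $Q$ split into two consecutive runs, namely those selected by $P$ and the rest. On each run, $\Delta'_i=c^Tw_Q(x_i)$ with $|c|\le C\sigma$.

*Noise.* We use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable $u_i\in\mathbb R^q$ and $V_n=I/T+\sum_{i\le n}u_iu_i^T$, it states that with probability at least $1-\delta'$, for all $n$,
$$\Big|V_n^{-1/2}\sum_{i\le n}u_i\xi_i\Big|^2\le C\log\frac{\det(TV_n)^{1/2}}{\delta'}.$$
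Apply this for every cell $Q$ and every start time $t\le T$. Take $u_i=w_Q(x_i)$ if $i\ge t$ and sample $i$ is routed to $Q$, and $u_i=0$ otherwise. Routing depends only on the inputs, so these vectors are predictable.

There are polynomially many choices of $Q$ and $t$. With probability at least $1-\delta/2$, we therefore have $|\xi|\le C\sqrt T\Lambda$, and every run contributes at most $C\Lambda(|\Delta'_{\rm run}|+\sigma/\sqrt T)$ to $|\Delta'^T\xi|$. There are at most $2M$ runs, and $|\Delta'|\le C\sqrt\varepsilon\sigma$. Hence, for all $N$ and $x$,
$$|\Delta^T\xi|\le C\Lambda\sigma\big(\sqrt{M\varepsilon}+M/\sqrt T+\varepsilon\sqrt T\big)\le CT^{-1/4}\Lambda\sigma.$$
Adding the signal and noise terms proves the claim. ∎

### C.5. Comparison to the Guarantees for LoG-GPs

A LoG-GP expert holds at most $\bar N$ samples, so (2) bounds its variance below by $s_f^2/(1+\bar Ns_f^2)$. There are at least $N/\bar N$ experts, and the logarithm of their number enters the scaling factor $\beta$. For fixed parameters, the bound in Theorem 3.3 of Lederer et al. (2021) therefore grows at least like $\sqrt{\log N}$.

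In contrast, (14) accepts any bound for the full posterior. Examples are the bound of Lederer et al. (2019) and bounds based on the recently determined worst-case posterior width, which has order $\sqrt{\log\log N}$ for the SE kernel (*Posterior-Width UCB*, 2026).

| | LoG-GP | This work |
|---|---|---|
| Update | $O_p(\log N)$ | $O(1)$ amortized, or $O(1)$ worst case with delay $o(N)$ |
| Prediction | $O_p(\log^2N)$ | $O(1)$ worst case |
| Conditions for the time bounds | balanced splits, limited overlap | none on the data |
| Standard deviation in the error bound | local models, bounded below | $(1+o(1))\,\sigma_N(x)$ |
| Memory | $\Theta(N)$ | $O(N)$, or $O(T^{\theta+\epsilon})$ for any $\epsilon>0$ with known horizon |

These results have limits. They concern Matérn and SE kernels with fixed hyperparameters, whereas LoG-GPs admit general Lipschitz kernels. They assume exact arithmetic, and the constants grow rapidly with $d$, so we make no claim about practical running times. We do not prove worst-case constant updates without delay on arbitrary streams, nor the bound on the mean under feedback for rough Matérn kernels.
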